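\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Batched SGD beyond the average Lipschitz constant]{Batched Stochastic Gradient Descent beyond the Average Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With weighted sampling, the cost of mini-batch stochastic gradient descent on a $\mu$-strongly convex average of $n$ smooth convex functions is governed by the average Lipschitz constant $\Lbar$ of the gradients. We show that this dependence can be improved, even in less than one pass over the data. Write $\Lbar/\mu=\sum_i\kappa_i$, where $\kappa_i=L_i/(n\mu)$. We give a weighted mini-batch method for which this sum is replaced by $\sum_i\min\{\kappa_i,\sqrt{\kappa_i}\}$, and for which the residual term is also reduced one function at a time. The gain over the better of the known stochastic and variance-reduced bounds can be nearly quadratic. For every batch size, under a mild normalization and for all but very large residuals, we prove a lower bound for arbitrary randomized methods that matches our iteration count up to an absolute constant.
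\end{abstract}

\maketitle

\section{Mathematical Formulation}

The subject of this paper is the minimization over $\R^m$ of
\begin{equation}\label{obj}
F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where each functional $f_i$ is convex with an $L_i$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with minimizer $x_*$. The standard example is least squares, $F(x)=\frac12\|Ax-\mathbf b\|^2$. There the functionals correspond to the rows of $A$, and the constants $L_i$ are proportional to the squared row norms.

Stochastic gradient descent (SGD) steps along the gradient of a randomly chosen functional. With \emph{batch size} $b$, one \emph{iteration} consists of at most $b$ such gradient evaluations, performed in parallel. Needell and Ward \cite{NW} split the functionals into $d=n/b$ fixed batches and sample the batches with weights. They show that
\begin{equation}\label{NWintro}
O\left(\Big(\frac{\Lbar_\tau}{\mu}+\frac{\sigma_\tau^2}{\mu^2\eps}\Big)\log\frac{\eps_0}{\eps}\right)
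\end{equation}
iterations reduce the expected squared distance to $x_*$ from $\eps_0$ to $\eps$. Here $\Lbar_\tau$ is the mean of the Lipschitz constants $L_{\tau_i}$ of the batch gradients, and the \emph{residual} $\sigma_\tau^2$ bounds their mean squared norm at $x_*$. Unlike the usual bounds for variance reduction, \eqref{NWintro} can be much less than one pass over the data.

{\bfseries Contribution.} Put $\kappa_{\tau_i}=L_{\tau_i}/(d\mu)$, so that $\Lbar_\tau/\mu=\sum_i\kappa_{\tau_i}$. With the same batches, the same hypotheses and one batch gradient per iteration, we improve \eqref{NWintro} to
\begin{equation}\label{newintro}
O\left(\sum_{i=1}^d\min\{\kappa_{\tau_i},\sqrt{\kappa_{\tau_i}}\}\,\log\frac{\eps_0}{\eps}
+d\log\Big(1+\frac{\sigma_\tau^2}{d\mu^2\eps}\Big)\right).
\end{equation}
The method is weighted SGD with momentum, in which a gradient is stored only for those functionals whose Lipschitz constant or residual is large. The bound \eqref{newintro} is a special case of Theorem \ref{thm:upper}, which also allows freely drawn batches of any size and a separate residual scale for each functional. Theorem \ref{thm:lower} is a matching lower bound, with no logarithmic gap. It holds for each admissible list of constants, and not only for the worst list with a given mean.

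{\bfseries Organization.} After a review of the literature, Section \ref{sec:weights} fixes the hypotheses and defines the quantities in our bounds. Section \ref{sec:upper} describes and analyzes the method, and specializes the result to least squares. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conc} records what remains open.

{\bfseries Related work.} Sampling according to Lipschitz constants was analyzed for linear systems in \cite{SV} and for general SGD in \cite{NSW,ZZ}. Gower et al.\ \cite{Gower} treat arbitrary mini-batch distributions, and Stich \cite{Stich} gives step sizes that remove the logarithm from the residual term. Accelerated mini-batch methods whose noise is controlled only at the minimizer are due to Woodworth and Srebro \cite{WS21} and to Ilandarideva, Juditsky, Lan and Li \cite{IJLL}. Combined with the weights of \cite{NSW}, this line of work gives, up to logarithms,
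\[
\sqrt{\frac L\mu}+\frac1b\Big(\frac{\Lbar}{\mu}+\frac{\sigma^2}{\mu^2\eps}\Big)
\]
iterations when $\nabla F$ is $L$-Lipschitz. Here $\Lbar$ and $\sigma^2$ are the unbatched versions of $\Lbar_\tau$ and $\sigma_\tau^2$. The total number of gradients is still linear in $\Lbar/\mu$. For recent results on classical momentum and on reshuffling, see \cite{GD} and \cite{Liu}.

Variance reduction \cite{JZ} can be accelerated \cite{Katyusha,LZ}, but the resulting bounds contain an additive $n$. The closest result to ours is that of Wang and Zhang \cite{WZ}. For individually strongly convex functionals they obtain $O((n+\sum_i\sqrt{\kappa_i})\log(1/\eps))$ gradient evaluations, where $\kappa_i=L_i/(n\mu)$, and a lower bound that agrees up to a logarithm when the residual is unrestricted. Lei and Jordan \cite{LJ} can avoid a full pass, with a bound that is linear in the condition number. Hannah, Liu, O'Connor and Yin \cite{HLOY} found that a logarithmic factor can be saved when $n$ greatly exceeds the condition number; see also \cite{SJM}. The last term of our bound is a version of this saving for individual functionals. We know of no earlier bound that combines square-root dependence on the large $\kappa_i$ with a cost of less than one evaluation for each small $\kappa_i$.

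Our proofs use several known ideas. The coupling of an iterate with a snapshot is Allen-Zhu's \cite{Katyusha}. Square-root weights and a separate query point for each functional appear in \cite{WZ}, and the initial phase of our schedule follows the decreasing regularization of \cite{AH}. The lower bound builds on Nesterov's chain \cite{Nesterov}, on direct sums of chains \cite{LZ,WZ}, and on hiding the links of a chain in random directions \cite{WS16,CDHS}.

\section{SGD with weighting and fixed batches}\label{sec:weights}

Norms are Euclidean for vectors and spectral for matrices. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $\log_+u=\max\{0,\log u\}$. All the parameters in the following list are positive, and $\Lbar=\frac1n\sum_iL_i$.

\begin{center}
\emph{Standing conditions}
\end{center}
\begin{enumerate}
\item Each $f_i$ is convex and differentiable, and $\nabla f_i$ is $L_i$-Lipschitz.
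\item $F$ is $\mu$-strongly convex, and the starting point satisfies $\|x_0-x_*\|^2\le\eps_0$.
\item The gradients at the minimizer satisfy $\frac1n\sum_i\|\nabla f_i(x_*)\|^2/\sigma_i^2\le1$.
\item There are matrices $H_i\succeq0$ with $\|\frac1n\sum_iH_i\|\le L$ such that, for all $x,y$,
\[
f_i(y)\le f_i(x)+\ip{\nabla f_i(x)}{y-x}+\tfrac12\ip{y-x}{H_i(y-x)}.
\]
\end{enumerate}

The setting of \cite{NW} is the case $\sigma_i\equiv\sigma$ and $L=\Lbar$, in which (4) follows from (1) by taking $H_i=L_iI$. Convexity of the individual $f_i$ is not listed in \cite{NW}, but it is a hypothesis of the result in \cite{NSW} from which their theorem is deduced. That theorem reads as follows.

\begin{proposition}[{\cite[Theorem 3.1]{NW}}]\label{prop:NW}
Assume (1) and (2). Partition $\{1,\dots,n\}$ into batches $\tau_1,\dots,\tau_d$ of size $b$, and put $g_{\tau_i}=\frac1b\sum_{j\in\tau_i}f_j$. Let $\nabla g_{\tau_i}$ be $L_{\tau_i}$-Lipschitz, let $\Lbar_\tau=\frac1d\sum_iL_{\tau_i}$, and suppose that $\frac1d\sum_i\|\nabla g_{\tau_i}(x_*)\|^2\le\sigma_\tau^2$. Then SGD with batch probabilities $\frac1{2d}(1+L_{\tau_i}/\Lbar_\tau)$ and a suitable constant step size attains $\E\|x_k-x_*\|^2\le\eps$ for
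\[
k=\left\lceil4\log(2\eps_0/\eps)\Big(\frac{\Lbar_\tau}{\mu}+\frac{\sigma_\tau^2}{\mu^2\eps}\Big)\right\rceil .
\]
\end{proposition}

Both terms in this bound are sums of individual contributions. For the unbatched functionals and a target accuracy $\eps$, define
\[
\kappa_i=\frac{L_i}{n\mu},\qquad \nu_i=\frac{\sigma_i^2}{n\mu^2\eps},\qquad \kappa=\frac L\mu,\qquad \ell_i=\log\Big(e+\frac1{\kappa_i}\Big).
\]
Thus $\sum_i\kappa_i=\Lbar/\mu$, and $\sum_i\nu_i=\sigma^2/(\mu^2\eps)$ when $\sigma_i\equiv\sigma$. With $\varphi(u)=\min\{u,\sqrt u\}$, we replace these two sums by
\[
K=\sum_{i=1}^n\varphi(\kappa_i),\qquad
V=\sum_{i=1}^n\Big(\min\{\nu_i,1\}+\frac{\log_+\nu_i}{\ell_i}\Big).
\]
The iteration count in both of our theorems is
\begin{equation}\label{kstar}
k_\star=\Big(\sqrt\kappa+\frac Kb\Big)\log\frac{\eps_0}{\eps}+\frac Vb .
\end{equation}

\begin{remark}
The function $\varphi$ is concave and vanishes at $0$, so it is subadditive. Since $\Lbar\ge\mu$ and $\ell_i\ge1$,
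\begin{equation}\label{compare}
\sqrt{\Lbar/\mu}\le K\le\Lbar/\mu,\qquad V\lesssim\sum_i\log(1+\nu_i)\le\sum_i\nu_i .
\end{equation}
\end{remark}

In the proofs we work with $h_i=f_i/(n\mu)$. Its gradient is $\kappa_i$-Lipschitz, and $h=\sum_ih_i=F/\mu$ is $1$-strongly convex. Put
\[
\xi_i=\nabla h_i(x_*),\qquad \Delta(x)=h(x)-h(x_*),\qquad D_i(y,x)=h_i(y)-h_i(x)-\ip{\nabla h_i(x)}{y-x}.
\]
Condition (3) is equivalent to
\begin{equation}\label{noise}
\sum_i\|\xi_i\|^2/\nu_i\le\eps .
\end{equation}
Conditions (2) and (4), together with $\sum_i\xi_i=0$, give
\begin{equation}\label{gap}
\tfrac12\|x-x_*\|^2\le\Delta(x)=\sum_iD_i(x,x_*)\le\tfrac\kappa2\|x-x_*\|^2 .
\end{equation}
We also use the standard consequence of (1) \cite[Theorem 2.1.5]{Nesterov}
\begin{equation}\label{coco}
\|\nabla h_i(x)-\nabla h_i(y)\|^2\le2\kappa_iD_i(y,x).
\end{equation}

\section{Mini-batch SGD with truncated weights: the upper bound}\label{sec:upper}

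\begin{theorem}\label{thm:upper}
Assume the standing conditions, and let $b\ge1$ and $0<\eps\le\eps_0/2$. The method of Section \ref{sec:schedule} stops after a deterministic number $k\lesssim k_\star$ of iterations, each with at most $b$ gradient evaluations. Its output satisfies
\[
\E\|\hat x-x_*\|^2\le\frac2\mu\,\E\big[F(\hat x)-F(x_*)\big]\le\eps .
\]
\end{theorem}

Apply the theorem to the $d$ functionals $g_{\tau_i}$, with batch size one, $L=\Lbar_\tau$ and $\sigma_i\equiv\sigma_\tau$. In view of \eqref{compare}, this gives the announced improvement.

\begin{corollary}\label{cor:fixed}
In the setting of Proposition \ref{prop:NW}, let $\eps\le\eps_0/2$. A method that evaluates one batch gradient $\nabla g_{\tau_i}$ per iteration attains $\E\|\hat x-x_*\|^2\le\eps$ within the number of iterations \eqref{newintro}. This number is at most an absolute constant times the one in Proposition \ref{prop:NW}.
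\end{corollary}

\begin{remark}
The improvement can be polynomial. Take $b=1$, $L=\Lbar$ and $\kappa_i=\Lambda/i^2+2/n$, where $n\ge\Lambda\ge2$, and let $\sigma_i\equiv\sigma$ with $\sigma^2\le\mu^2\eps\sqrt\Lambda$. Then $\Lbar/\mu$ has order $\Lambda$. Every bound that is linear in $\Lbar/\mu$, and every bound with an additive $n$, is therefore at least of order $\Lambda$. Splitting the sum $K$ at $i=\sqrt\Lambda$ shows that
\[
k_\star\lesssim\sqrt\Lambda\,\log\Lambda\,\log(\eps_0/\eps).
\]
\end{remark}

We turn to the proof. By (4), $0\le D_i(y,x)\le\frac\kappa2\|y-x\|^2$, which implies that $\nabla h_i$ is $\kappa$-Lipschitz \cite[Theorem 2.1.5]{Nesterov}. Since $k_\star$ is nondecreasing in each $\kappa_i$, we may assume throughout this section that $\kappa_i\le\kappa$.

\subsection{A single stage}

The method runs in stages. A stage receives two points $x,z_0$ and a parameter $0<\lambda\le\kappa$. Put $\chi_i=\kappa_i/\lambda$, and call the index $i$ \emph{heavy} if $\chi_i>1$ and \emph{light} otherwise. A heavy index has weight $\pi_i=32\sqrt{\chi_i}$. For a light index, the stage also receives a vector $c_i$ and a weight $\pi_i\ge4\chi_i$. Set
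\[
W=\sum_i\pi_i,\qquad p(i)=\pi_i/W .
\]
Let $T$ and $E_i$ be the least elements of $\{1,2,4,\dots\}$ such that
\begin{equation}\label{T}
T\ge\max\big\{\sqrt{32\kappa/\lambda},\ W/b\big\},\qquad E_i\ge\sqrt{\chi_i}.
\end{equation}
Because $\kappa_i\le\kappa$, the number $E_i$ divides $T$. For the index $i$, cut the steps $j=1,\dots,T$ into $E_i$ consecutive \emph{periods} of length $P_i=T/E_i$. Put
\[
M=T/16,\qquad\beta_i=E_i/16,\qquad N_i=M+\beta_i+1,
\]
and note that $\beta_iP_i=M$ for every $i$.

Starting from $y_{i,0}=x$, step $j$ proceeds as follows.
\begin{enumerate}
\item[(a)] The \emph{snapshot} $\tilde x_{i,j}$ equals $x$ during the first period of $i$. During a later period it equals the mean of the points $y_{i,l}$ over the preceding period. Put $c_{i,j}=\nabla h_i(\tilde x_{i,j})$ for heavy $i$, and $c_{i,j}=c_i$ for light $i$.
\item[(b)] The query point of $i$ is $w_{i,j}=(My_{i,j-1}+\beta_i\tilde x_{i,j}+z_{j-1})/N_i$.
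\item[(c)] Draw $i_1,\dots,i_b$ independently from $p$, and set
\[
g_j=\sum_{i=1}^nc_{i,j}+\frac1b\sum_{l=1}^b\frac{\nabla h_{i_l}(w_{i_l,j})-c_{i_l,j}}{p(i_l)},
\qquad z_j=z_{j-1}-\frac{g_j}{\lambda T}.
\]
\item[(d)] Put $y_{i,j}=(My_{i,j-1}+\beta_i\tilde x_{i,j}+z_j)/N_i$.
\end{enumerate}
The stage returns
\[
x^+=\frac{2Mx+\sum_{j=1}^Tz_j}{T+2M}.
\]
Indices with the same $E_i$ share the sequences $\tilde x,w,y$, so only one copy is kept for each value of $E_i$. In particular, a light index needs no work of its own in a step where it is not drawn.

\begin{lemma}\label{lem:stage}
A stage takes at most $3T$ iterations, and for fixed inputs
\[
\E\Delta(x^+)\le\frac18\Delta(x)+\frac\lambda2\|z_0-x_*\|^2+\frac2\lambda\sum_{i\ \mathrm{light}}\frac{\|c_i-\xi_i\|^2}{\pi_i}.
\]
\end{lemma}

\begin{proof}
The sampled gradients take $T$ iterations. There are $\sum_{i\ \mathrm{heavy}}E_i\le W$ snapshot gradients, requested on at most $T$ occasions. They take at most $T+W/b\le2T$ further iterations.

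\emph{One functional.} Fix $i$, and omit it from $y,w,\tilde x,\beta,N,P$. Evaluate the tangent plane of $h_i$ at $w_j$ on the convex combination in (d). This gives the identity
\begin{equation}\label{onestep}
Nh_i(y_j)=Mh_i(y_{j-1})+\beta h_i(\tilde x_j)+h_i(x_*)+e_{i,j}-MD_i(y_{j-1},w_j),
\end{equation}
where
\[
e_{i,j}=\ip{\nabla h_i(w_j)}{z_j-x_*}+ND_i(y_j,w_j)-\beta D_i(\tilde x_j,w_j)-D_i(x_*,w_j).
\]
By (a) and convexity, $\sum_{j\le T}h_i(\tilde x_j)\le Ph_i(x)+\sum_{j\le T-P}h_i(y_j)$. Drop the last term of \eqref{onestep}, sum over $j$, and use $\beta P=M$ to obtain
\begin{equation}\label{tele}
Mh_i(y_T)+\sum_{j=1}^Th_i(y_j)+\beta\sum_{j>T-P}h_i(y_j)\le2Mh_i(x)+Th_i(x_*)+\sum_{j=1}^Te_{i,j}.
\end{equation}
Summing the equations (d) in the same way gives
\[
My_T+\sum_{j=1}^Ty_j+\beta\sum_{j>T-P}y_j=2Mx+\sum_{j=1}^Tz_j=(T+2M)x^+ .
\]
The coefficients on the left add up to $T+2M$. Hence the left side of \eqref{tele} is at least $(T+2M)h_i(x^+)$. The point $x^+$ is the same for all $i$, whatever their periods, so summing over $i$ yields
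\begin{equation}\label{sumall}
(T+2M)\Delta(x^+)\le2M\Delta(x)+\sum_{j=1}^T\sum_{i=1}^ne_{i,j}.
\end{equation}

\emph{One step.} Since $y_{i,j}-w_{i,j}=(z_j-z_{j-1})/N_i$ and $N_i\ge M$, condition (4) and \eqref{T} give
\begin{equation}\label{smoothcost}
\sum_iN_iD_i(y_{i,j},w_{i,j})\le\frac{\kappa}{2M}\|z_j-z_{j-1}\|^2\le\frac{\lambda T}4\|z_j-z_{j-1}\|^2 .
\end{equation}
Let $\zeta_j=\sum_i\nabla h_i(w_{i,j})-g_j$. The update of $z_j$ and Young's inequality give
\begin{align*}
\ip{g_j}{z_j-x_*}&=\frac{\lambda T}2\big(\|z_{j-1}-x_*\|^2-\|z_j-x_*\|^2-\|z_j-z_{j-1}\|^2\big),\\
\ip{\zeta_j}{z_j-x_*}&\le\ip{\zeta_j}{z_{j-1}-x_*}+\frac{\|\zeta_j\|^2}{\lambda T}+\frac{\lambda T}4\|z_j-z_{j-1}\|^2 .
\end{align*}
When these are added to \eqref{smoothcost}, the terms $\|z_j-z_{j-1}\|^2$ cancel.

Let $\E_j$ denote expectation over the batch of step $j$, given the past. The vectors $z_{j-1}$, $w_{i,j}$, $\tilde x_{i,j}$ and $c_{i,j}$ are determined by the past. Hence $\E_j\zeta_j=0$ and, as $W/b\le T$,
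\[
\frac{\E_j\|\zeta_j\|^2}{\lambda T}\le\sum_i\frac{\|\nabla h_i(w_{i,j})-c_{i,j}\|^2}{\lambda\pi_i}.
\]
By \eqref{coco}, the term of a heavy index is at most
\[
\frac{2\chi_i}{\pi_i}D_i(\tilde x_{i,j},w_{i,j})=\frac{\sqrt{\chi_i}}{16}D_i(\tilde x_{i,j},w_{i,j})\le\beta_iD_i(\tilde x_{i,j},w_{i,j}).
\]
For a light index, add and subtract $\xi_i$ inside the norm. By \eqref{coco} and $\pi_i\ge4\chi_i$, its term is at most
\[
D_i(x_*,w_{i,j})+\frac{2\|c_i-\xi_i\|^2}{\lambda\pi_i}.
\]
In both cases the divergence is absorbed by a negative term of $e_{i,j}$. Therefore
\[
\E_j\sum_ie_{i,j}\le\frac{\lambda T}2\big(\|z_{j-1}-x_*\|^2-\E_j\|z_j-x_*\|^2\big)+\frac2\lambda\sum_{i\ \mathrm{light}}\frac{\|c_i-\xi_i\|^2}{\pi_i}.
\]
Insert this in \eqref{sumall}, take expectations and divide by $T$. The lemma follows because $2M/T=1/8$ and $\Delta\ge0$.
\end{proof}

\subsection{The schedule}\label{sec:schedule}

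Let $S=\lceil\log_2(\kappa\eps_0/\eps)\rceil$. For $0\le t\le S$ put
\[
r_t=2^{S-t}\eps,\qquad\lambda_t=\tfrac18\max\{1,r_t/\eps_0\},\qquad\nu_{i,t}=2^{t-S}\nu_i .
\]
For $t\ge1$ we have $r_t<\kappa\eps_0$, and so $1/8\le\lambda_t\le\kappa/8$. Stage $t=1,\dots,S$ is run with
\[
\lambda=\lambda_t,\qquad x=x_{t-1},\qquad
z_0=\begin{cases}x_0&\text{if }r_t>\eps_0,\\ x_{t-1}&\text{if }r_t\le\eps_0,\end{cases}
\]
and its output is called $x_t$. The method returns $\hat x=x_S$.

It remains to choose $c_i$ and $\pi_i$ for the light indices. Let
\[
\rho_i=1+\big\lfloor\log_{16}\max\{1,1/\kappa_i\}\big\rfloor .
\]
At the beginning of the first stage $t\ge1$ with $\nu_{i,t}>1$, if there is one, and of every $\rho_i$-th stage after it, we evaluate and store $\nabla h_i(x_{t-1})$. In a stage $t$ with $\nu_{i,t}>1$, the stored vector is then $\nabla h_i(x_{t-1-\alpha})$ for a deterministic \emph{age} $\alpha=\alpha(i,t)\in\{0,\dots,\rho_i-1\}$. For an index that is light in stage $t$, we take
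\begin{equation}\label{weights}
\begin{aligned}
c_i&=0,&\pi_i&=4\chi_i+128\,\nu_{i,t}&&\text{if }\nu_{i,t}\le1,\\
c_i&=\nabla h_i(x_{t-1-\alpha}),\quad&\pi_i&=64\cdot4^\alpha\chi_i&&\text{if }\nu_{i,t}>1.
\end{aligned}
\end{equation}
Thus a functional is sampled more often as its stored gradient grows older.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Accuracy.} We show by induction that $\E\Delta(x_t)\le r_t/2$. For $t=0$ this follows from \eqref{gap}, since $r_0\ge\kappa\eps_0$. Let $t\ge1$, and apply Lemma \ref{lem:stage} conditionally on the earlier stages.

The first term of the lemma has expectation at most $r_{t-1}/16=r_t/8$. If $r_t>\eps_0$, the second is at most $\lambda_t\eps_0/2=r_t/16$. Otherwise, by \eqref{gap}, its expectation is at most $\frac18\E\Delta(x_{t-1})\le r_t/8$.

In the third term, \eqref{noise} shows that the indices with $\nu_{i,t}\le1$ contribute at most
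\[
16\sum_i\frac{\|\xi_i\|^2}{128\,\nu_{i,t}}\le\frac{2^{S-t}\eps}8=\frac{r_t}8 .
\]
By \eqref{coco}, a light index with $\nu_{i,t}>1$ and age $\alpha$ contributes at most $\frac1{16}4^{-\alpha}D_i(x_{t-1-\alpha},x_*)$. Group these indices by age, and use \eqref{gap} and $D_i\ge0$. Their expected contribution is at most
\[
\frac1{16}\sum_{\alpha=0}^{t-1}4^{-\alpha}\,\E\Delta(x_{t-1-\alpha})\le\frac1{16}\sum_{\alpha\ge0}4^{-\alpha}2^\alpha r_t=\frac{r_t}8 .
\]
The four estimates add up to $r_t/2$, which completes the induction. Since $r_S=\eps$, the claimed accuracy follows from \eqref{gap}.

\emph{Number of iterations.} At most $1+\log_2(\eps_0/\eps)$ stages have $r_t\le\eps_0$. Over the other stages, $\lambda_t$ is a geometric sequence bounded below by $1/8$. Consequently
\begin{equation}\label{lambdasum}
\sum_{t=1}^S\lambda_t^{-1/2}\lesssim\log(\eps_0/\eps).
\end{equation}
We also have $\varphi(\kappa_i/\lambda_t)\le\sqrt8\,\lambda_t^{-1/2}\varphi(\kappa_i)$. An age $\alpha\ge1$ occurs only when $\kappa_i\le1/16$, and then $4^\alpha\le\kappa_i^{-1/2}$. In that case the weight in \eqref{weights} is at most $512\sqrt{\kappa_i}\lesssim1/\ell_i$. So every index, heavy or light, has in stage $t$ a weight
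\[
\pi_i\lesssim\lambda_t^{-1/2}\varphi(\kappa_i)+\nu_{i,t}\mathbf 1\{\nu_{i,t}\le1\}+\ell_i^{-1}\mathbf 1\{\nu_{i,t}>1\}.
\]
The middle term sums over $t$ to at most $2\min\{\nu_i,1\}$. Let $S_i$ be the number of stages with $\nu_{i,t}>1$. It is zero if $\nu_i\le1$, and at most $1+\log_2\nu_i$ otherwise. Hence $S_i/\ell_i$ is at most a constant times the $i$-th term of $V$. As $\ell_i\lesssim\rho_i$, so is the number $\lceil S_i/\rho_i\rceil$ of gradients of $h_i$ stored between stages.

Write $W_t,T_t$ for the values of $W,T$ in stage $t$, and $R_t$ for the number of gradients stored at its beginning. We have shown that
\[
\sum_t(W_t+R_t)\lesssim K\log(\eps_0/\eps)+V .
\]
Stage $t$ and its preparation take at most $3T_t+\lceil R_t/b\rceil\le4T_t+R_t/b$ iterations. Moreover $T_t\le2(\sqrt{32\kappa/\lambda_t}+W_t/b)$. Summing over $t$ and using \eqref{lambdasum} gives $k\lesssim k_\star$.
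\end{proof}

\begin{remark}
No estimate of the residual is needed to run the method. It depends on $\eps_0$, $\eps$ and the $\sigma_i$ only through $R=\eps_0/\eps$ and the $\nu_i$. One may fix any $R\ge2$ and $\nu_i>0$ to suit a budget of iterations, and the theorem then gives
\[
\E\|\hat x-x_*\|^2\le\max\Big\{\frac{\|x_0-x_*\|^2}{R},\ \sum_i\frac{\|\nabla f_i(x_*)\|^2}{n^2\mu^2\nu_i}\Big\}.
\]
Also, since $S_i\le S$, the term $V$ can always be replaced by $nS$. For $b=1$ and $L=\Lbar$ the cost is thus $O((n+\sum_i\sqrt{\kappa_i})\log(\kappa\eps_0/\eps))$ however large the residual is. This is the rate of \cite{WZ}, without individual strong convexity.
\end{remark}

\begin{remark}
Suppose that, in place of (4), we only know that $\nabla F$ is $L$-Lipschitz. Since all $D_i\ge0$, any partial sum of the $D_i(y,x)$ is at most $\frac\kappa2\|y-x\|^2$. Thus only \eqref{smoothcost} needs attention. The $E_i$ take $J\lesssim\log(2\kappa)$ distinct values, and indices with equal $E_i$ share their points. So the first inequality in \eqref{smoothcost} holds with $J\kappa$ in place of $\kappa$. After the same change in \eqref{T}, Theorem \ref{thm:upper} holds with $\sqrt\kappa$ replaced by $\sqrt{\kappa\log(2\kappa)}$ in \eqref{kstar}.
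\end{remark}

\subsection{Least Squares Objective}

Let $A$ have full column rank and nonzero rows $a_1,\dots,a_n$, and let $s$ be its smallest singular value. Write $\frac12\|Ax-\mathbf b\|^2$ in the form \eqref{obj} with $f_i(x)=\frac n2(\ip{a_i}x-\mathbf b_i)^2$. Then $\mu=s^2$ and $L_i=n\|a_i\|^2$. Condition (4) holds with $H_i=na_ia_i^T$ and $L=\|A\|^2$. If $r>0$ is an upper bound on $\|Ax_*-\mathbf b\|$, then (3) holds with $\sigma_i^2=n\|a_i\|^2r^2$. Theorem \ref{thm:upper} and \eqref{compare} give the following.

\begin{corollary}
For every $b\ge1$ and $\eps\le\eps_0/2$, the method attains $\E\|\hat x-x_*\|^2\le\eps$ after
\[
k\lesssim\left(\frac{\|A\|}s+\frac1b\sum_{i=1}^n\min\Big\{\frac{\|a_i\|^2}{s^2},\frac{\|a_i\|}s\Big\}\right)\log\frac{\eps_0}\eps
+\frac1b\sum_{i=1}^n\log\Big(1+\frac{\|a_i\|^2r^2}{s^4\eps}\Big)
\]
iterations, each of which uses at most $b$ rows.
\end{corollary}

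In \cite[Corollary 3.2]{NW}, the leading factor for a consistent system is $\sum_i\|A_{\tau_i}\|^2/s^2$, where $A_{\tau_i}$ consists of the rows in batch $\tau_i$. For every partition this is at least $\max\{\|A\|^2,\|A\|_F^2/b\}/s^2$. The corollary takes the square root of the first of these quantities and truncates the second row by row. It requires no incoherence of the rows.

\section{Mini-batch SGD with truncated weights: the lower bound}\label{sec:lower}

In this section a \emph{method} is any randomized procedure of the following kind. It knows all the parameters in the standing conditions. In each of $k$ iterations it chooses at most $b$ pairs $(i,x)$, depending on the earlier answers, and receives $f_i(x)$ and $\nabla f_i(x)$ for each pair. It then outputs a point $\hat x$. The query points and the output are unrestricted. Put
\[
\omega_i=\frac{\sigma_i^2}{\sum_j\sigma_j^2}=\frac{\nu_i}{\sum_j\nu_j}.
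\]

\begin{theorem}\label{thm:lower}
Fix $n$, $b$ and parameters with $\eps\le\eps_0/16$ such that, for all $i$,
\begin{equation}\label{admissible}
2\le\kappa\le\sum_j\kappa_j,\qquad2\omega_i\le\kappa_i\le\kappa,\qquad\sigma_i^2\le n\mu^2\eps_0 .
\end{equation}
Suppose that in every dimension some method with $k$ iterations attains $\E\|\hat x-x_*\|^2\le\eps$ on all problems satisfying the standing conditions. Then $k_\star\lesssim k$.
\end{theorem}

\begin{remark}
In the setting of \cite{NW}, where $L=\Lbar$ and $\sigma_i\equiv\sigma$, the conditions \eqref{admissible} say just that
\[
L_i\ge2\mu\quad\text{and}\quad\sigma^2\le n\mu^2\eps_0 .
\]
Raising the constants $L_i$ to $2\mu$ adds at most $2$ to $\Lbar/\mu$ and to $K$. The second condition says that the residual term $\sigma^2/(\mu^2\eps)$ amounts to at most $\eps_0/\eps$ passes over the data. Applied to the functionals $g_{\tau_i}$ with batch size one, the theorem also covers all methods that see the problem only through fixed batches.
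\end{remark}

We take $x_0=0$ and construct the normalized functionals $h_i$.

\subsection{Hidden chains}

For $\theta>0$ let $\gamma(\theta)=2\operatorname{arcsinh}(4/\sqrt\theta)$. From $\operatorname{arcsinh}u\le\min\{u,\log(1+2u)\}$ we get
\begin{equation}\label{gamma}
\gamma(\theta)\le8/\sqrt\theta,\qquad\gamma(\theta)\lesssim\log(e+1/\theta).
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\theta,R>0$, and let $k\ge0$ be an integer. There are an integer $N>k$, positive numbers $u_1,\dots,u_N$ and $\delta\in(0,\frac12]$ with
\begin{equation}\label{tail}
\sum_{j=1}^Nu_j^2=R,\qquad\sum_{j>r}u_j^2\ge\tfrac12Re^{-2\gamma(\theta)r}\quad(0\le r\le k),
\end{equation}
and with the following property. To orthonormal vectors $v_1,\dots,v_N$ in any Euclidean space one can assign functions $\Phi,\Phi^{(1)},\dots,\Phi^{(N)}$ such that:
\begin{enumerate}
\item[(i)] $\Phi$ is $C^2$ and $0\preceq\nabla^2\Phi\preceq\theta I$;
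\item[(ii)] $\nabla\Phi(u)=-u$ at the point $u=\sum_ju_jv_j$;
\item[(iii)] $\Phi^{(r)}$ depends on $v_1,\dots,v_r$ only;
\item[(iv)] if $0\le r<N$ and $|\ip x{v_j}|\le\delta\|x\|$ for all $j>r$, then $\Phi$ and $\Phi^{(r+1)}$ have the same value and gradient at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=e^{-\gamma(\theta)}$, so that $q/(1-q)^2=\theta/64$. Choose $N$ with $q^{2(N-k)}\le\frac12$, and take $u_j$ proportional to $q^j$ with $\sum_ju_j^2=R$. The tail in \eqref{tail} equals $R(q^{2r}-q^{2N})/(1-q^{2N})$, which proves \eqref{tail}.

Let $U_j=\sum_{l\ge j}u_l$. For $j\ge2$ let $d_j=u_{j-1}-u_j$ and $a_j=4(v_{j-1}-v_j)/d_j$. Then $U_j/d_j\le q/(1-q)^2=\theta/64$. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(t)=\max\{0,1-|t-1|\}$. Thus $0\le\psi'\le1$, and $\psi'=1$ on $[2,\infty)$. Choose $\eta>0$ with $\eta R\le3$ and $\frac34\eta\sum_{j\ge2}U_jd_j\le\theta/2$, and define
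\[
B(x)=\sqrt{1+\eta\|x\|^2},\qquad
\Phi(x)=-U_1\ip{v_1}x+\sum_{j=2}^N\frac{U_jd_j}4\Big[B(x)+\psi\big(\ip{a_j}x-B(x)\big)\Big].
\]
Obtain $\Phi^{(r)}$ by deleting the terms $\psi(\cdot)$ with $j>r$. Then (iii) is clear.

The Hessian of the $j$-th bracket is
\[
(1-\psi')\nabla^2B+\psi''\,(a_j-\nabla B)(a_j-\nabla B)^T .
\]
Since $0\preceq\nabla^2B\preceq\eta I$ and $\|\nabla B\|^2\le\eta$, it lies between $0$ and $2a_ja_j^T+3\eta I$. Using $\sum_j(v_{j-1}-v_j)(v_{j-1}-v_j)^T\preceq4I$, we get
\[
0\preceq\nabla^2\Phi\preceq\sum_{j\ge2}\frac{8U_j}{d_j}(v_{j-1}-v_j)(v_{j-1}-v_j)^T+\frac\theta2I\preceq\theta I,
\]
which is (i).

At $u$ we have $\ip{a_j}u=4$ and $B(u)\le2$. So $\psi'=1$ in every bracket, and the $j$-th bracket has gradient $a_j$. Hence
\[
\nabla\Phi(u)=-U_1v_1+\sum_{j\ge2}U_j(v_{j-1}-v_j)=-u,
\]
which is (ii).

Finally, let $\delta=\min\{\frac12,\frac18\sqrt\eta\min_jd_j\}$. Under the hypothesis of (iv), for $j\ge r+2$,
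\[
\ip{a_j}x\le8\delta\|x\|/d_j\le\sqrt\eta\,\|x\|<B(x).
\]
The deleted terms therefore vanish in a neighborhood of $x$.
\end{proof}

We now distribute several chains among the functionals. Let $\mathcal G$ be a nonempty family of disjoint groups of indices, with numbers $\theta_G,s_G>0$ for $G\in\mathcal G$. Put
\[
\gamma_G=\gamma(\theta_G),\qquad\Gamma=\sum_G\gamma_G^{-1},\qquad p_G=\gamma_G^{-1}/\Gamma .
\]
Apply Lemma \ref{lem:chain} to each $G$ with $\theta=\theta_G$ and $R=p_Gs_G$. The ambient space is the orthogonal sum of blocks $\R^D$, one for each link $(G,j)$ of each chain, and $v_{G,j}$ is a unit vector in its own block. Let $x^{G,j}$ be the part of $x$ in block $(G,j)$. Let $I_G$ be the projection onto all the blocks of $G$, and $x^G=I_Gx$. Define
\begin{equation}\label{family}
h_i(x)=Q_i(x)+\alpha_i\Phi_G(x^G)\quad(i\in G),\qquad h_i(x)=Q_i(x)\quad(i\text{ in no group}).
\end{equation}
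Here the $\alpha_i\ge0$ sum to $1$ in each group. The $Q_i$ are nonnegative quadratic forms that do not depend on the vectors $v_{G,j}$, and $\sum_iQ_i(x)=\frac12\|x\|^2$. By (i) and (ii), $h$ is $1$-strongly convex, and its minimizer is given by $x_*^{G,j}=u_{G,j}v_{G,j}$. In particular,
\begin{equation}\label{radius}
\|x_*^G\|^2=p_Gs_G,\qquad\|x_*\|^2\le\max_Gs_G .
\end{equation}

\begin{lemma}\label{lem:sum}
Suppose that for every $D$ some method with $k$ iterations attains $\E\|\hat x-x_*\|^2\le\eps$ on \eqref{family} for all choices of the unit vectors. Then
\[
k\min\{b,|\mathcal G|\}\ge\frac12\sum_G\frac1{\gamma_G}\log\frac{s_G}{4\eps}.
\]
\end{lemma}

\begin{proof}
Draw the $v_{G,j}$ independently and uniformly from the unit spheres of their blocks. Let $\delta$ be the least of the constants that Lemma \ref{lem:chain} gives for the groups. Neither $\delta$ nor the number of blocks depends on $D$.

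Consider the following simulated run of the method. Let $r_G$ count the completed iterations in which some index of $G$ was queried, and call $v_{G,j}$ \emph{exposed} when $j\le r_G$. Answer the queries of the next iteration using $\Phi_G^{(r_G+1)}$ in place of $\Phi_G$. By (iii), the queries of each iteration, and finally the output, are determined by the random seed of the method and the vectors exposed so far. So is the choice of the vectors to be exposed next. It follows by induction that, given this information, the unexposed vectors remain independent and uniform.

A uniform unit vector $v\in\R^D$ and a fixed $y\in\R^D$ satisfy $|\ip yv|>\delta\|y\|$ with probability at most $1/(D\delta^2)$, by Markov's inequality. For large $D$, a union bound therefore gives probability at least $2/3$ to the following event: every query point, and the output, satisfies $|\ip x{v_{G,j}}|\le\delta\|x^{G,j}\|$ for all vectors that are unexposed when the point is chosen.

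On this event, (iv) and induction over the iterations show that the true run coincides with the simulated one. Moreover, for each block that is unexposed at the end,
\[
\|\hat x^{G,j}-u_{G,j}v_{G,j}\|^2\ge\|\hat x^{G,j}\|^2-2\delta u_{G,j}\|\hat x^{G,j}\|+u_{G,j}^2\ge\tfrac34u_{G,j}^2 .
\]
The final counters satisfy $r_G\le k$ and $\sum_Gr_G\le k'$, where $k'=k\min\{b,|\mathcal G|\}$. By \eqref{tail} and Jensen's inequality, on the same event,
\[
\|\hat x-x_*\|^2\ge\frac38\sum_Gp_Gs_Ge^{-2\gamma_Gr_G}\ge\frac38\exp\Big(\sum_Gp_G\log s_G-\frac{2k'}\Gamma\Big).
\]
Taking expectations gives $4\eps\ge\exp(\sum_Gp_G\log s_G-2k'/\Gamma)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We bound the four parts of $k_\star$ in turn. To verify conditions (1) and (4), it suffices to bound each Hessian $\nabla^2h_i\succeq0$ by a constant matrix of norm at most $\kappa_i$, in such a way that the sum of these matrices has norm at most $\kappa$. Whenever we use \eqref{family} we shall have $s_G\le\eps_0$, so (2) follows from \eqref{radius}. Note also that $\log(u/4)\ge\frac12\log u$ for $u\ge16$.

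\medskip\noindent{\bfseries The term $\sqrt\kappa$.} Use a single group containing all indices, with
\[
\theta=\kappa/2,\qquad s=\eps_0,\qquad\alpha_i=\kappa_i\Big/\sum_j\kappa_j,\qquad Q_i(x)=\tfrac12\alpha_i\|x\|^2 .
\]
Then $h_i=\alpha_ih$, so every $\xi_i$ vanishes and \eqref{noise} holds. Since $\kappa\ge2$, we have $\nabla^2h_i\preceq\alpha_i\kappa I$, and $\alpha_i\kappa\le\kappa_i$ by \eqref{admissible}. Lemma \ref{lem:sum} and \eqref{gamma} give
\[
\sqrt\kappa\,\log(\eps_0/\eps)\lesssim k .
\]
In particular $k\ge1$.

\medskip\noindent{\bfseries The term $K$.} Make each index with $\kappa_i\ge2$ a group by itself, with $\theta_G=\kappa_i/2$. Collect the other indices greedily into groups with $\sum_{i\in G}\kappa_i\in[2,4)$, and give these groups $\theta_G=1$. The indices left over have $\sum\kappa_i<2$. There is at least one group, because $\sum_i\kappa_i\ge2$. A group contributes at most $4\sqrt{\theta_G}$ to $K$, and $\theta_G\ge1$. Hence $K\le6\sum_G\sqrt{\theta_G}$.

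Take $s_G=\eps_0$. For $i\in G$ let $\alpha_i=\kappa_i/\sum_{j\in G}\kappa_j$ and $Q_i(x)=\frac12\alpha_i\|x^G\|^2$. For the indices left over, let $Q_i=0$. By (ii), every $\xi_i$ again vanishes. For $i\in G$ we have $\nabla^2h_i\preceq2\alpha_i\theta_GI_G$, and $2\alpha_i\theta_G\le\kappa_i$. These matrices sum to a matrix of norm $\max_G2\theta_G\le\kappa$. Lemma \ref{lem:sum} and \eqref{gamma} give
\[
K\log(\eps_0/\eps)\lesssim bk .
\]

\medskip\noindent{\bfseries The first part of $V$.} The remaining two constructions have the form $h_i(x)=\frac12\omega_i\|x\|^2+\phi_i(x)$. Put $e_i=-\nabla\phi_i(x_*)$. Then $x_*=\sum_ie_i$ and $\xi_i=\omega_ix_*-e_i$. Expanding the squares gives
\begin{equation}\label{center}
\sum_i\frac{\|\xi_i\|^2}{\nu_i}=\sum_i\frac{\|e_i\|^2}{\nu_i}-\frac{\|x_*\|^2}{\sum_j\nu_j}\le\sum_i\frac{\|e_i\|^2}{\nu_i}.
\end{equation}

Greedily form disjoint groups with $\sum_{i\in G}\min\{\nu_i,1\}\in[4,5)$. If there are $J$ of them, then $\sum_i\min\{\nu_i,1\}\le5J+4$. Suppose $J\ge1$. Choose a group $G$ and a sign uniformly at random, and define on $\R$
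\[
h_i(x)=\tfrac12\omega_ix^2-e_ix,\qquad
e_i=\begin{cases}\pm2\sqrt\eps\,\nu_i\big/\sum_{j\in G}\nu_j&\text{if }i\in G,\\ 0&\text{otherwise.}\end{cases}
\]
Here $x_*=\pm2\sqrt\eps$, and $\sum_ie_i^2/\nu_i=4\eps/\sum_{j\in G}\nu_j\le\eps$. By \eqref{center} and \eqref{admissible}, the standing conditions hold.

Compare the run of the method with its run, for the same seed, on the problem in which all $e_i=0$. The latter queries at most $bk$ groups. If $bk\le J/2$, it misses $G$ with probability at least $1/2$. In that case the two runs agree, and the output is independent of the sign. The expected squared error is then at least $\frac12\cdot4\eps$, a contradiction. Thus $J\le2bk$, which is also true if $J=0$. Since $k\ge1$,
\begin{equation}\label{firstV}
\sum_i\min\{\nu_i,1\}\le14\,bk .
\end{equation}

\medskip\noindent{\bfseries The second part of $V$.} An index with $\nu_i\le16$ has $\log_+\nu_i/\ell_i\le(\log16)\min\{\nu_i,1\}$, so it is accounted for by \eqref{firstV}. If there are indices with $\nu_i>16$, make each of them a group by itself, with $\theta_{\{i\}}=\kappa_i/2$ and $s_{\{i\}}=\nu_i\eps$. The last condition in \eqref{admissible} says that $s_{\{i\}}\le\eps_0$. Take $Q_i(x)=\frac12\omega_i\|x\|^2$ for every index.

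For an index in a group, $\nabla^2h_i\preceq\omega_iI+\frac12\kappa_iI_{\{i\}}$. For the others, $\nabla^2h_i=\omega_iI$. These matrices have norm at most $\kappa_i$, and their sum has norm at most $1+\kappa/2\le\kappa$. By (ii) and \eqref{radius}, $\|e_i\|^2=p_{\{i\}}\nu_i\eps$ for an index in a group, and $e_i=0$ otherwise. So \eqref{center} gives \eqref{noise}. By \eqref{gamma}, $\gamma(\kappa_i/2)\lesssim\ell_i$, and Lemma \ref{lem:sum} yields
\[
\sum_{i:\ \nu_i>16}\frac{\log\nu_i}{\ell_i}\lesssim bk .
\]
Adding the four estimates proves $k_\star\lesssim k$. \qed

\begin{remark}
The first two constructions have $\nabla f_i(x_*)=0$ for all $i$. Letting the $\sigma_i$ tend to zero in Theorem \ref{thm:upper}, we see that $(\sqrt\kappa+K/b)\log(\eps_0/\eps)$ is also the optimal order when all functionals share a minimizer. The restriction $\sigma_i^2\le n\mu^2\eps_0$ was used only for the second part of $V$.
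\end{remark}

\section{Conclusion}\label{sec:conc}

Weighted sampling replaces the largest Lipschitz constant by the average, and the average can in turn be replaced by the truncated sum $K$. A functional with $\kappa_i\le1$ costs on the order of $\kappa_i$ evaluations each time the error is halved, as it does in weighted SGD, while one with $\kappa_i>1$ costs only on the order of $\sqrt{\kappa_i}$. This work, together with the residual cost $V$, divides evenly among $b$ processors until the number of iterations reaches $\sqrt{L/\mu}\,\log(\eps_0/\eps)$. Under \eqref{admissible}, no method improves on this by more than a constant factor.

We have not optimized the constants, and we do not claim that the logarithmic part of $V$ is sharp when some $\sigma_i^2>n\mu^2\eps_0$. The chains in the lower bound are high-dimensional and not quadratic, so faster methods may exist in low dimension or for least squares. It is also open whether the factor $\sqrt{\log(2\kappa)}$ is needed when (4) is weakened to Lipschitz continuity of $\nabla F$.

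\end{document}
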